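\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{A Folk Theorem for Risk-sensitive Semi-Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the set of all equilibrium costs of a non-zero sum semi-Markov game with the risk-sensitive average criterion. The game has finitely many players and states, compact action sets, continuous data, bounded sojourn times and an irreducible embedded chain, and past play is observed. When all players are risk averse, the cost vectors of Nash equilibria and those of subgame perfect equilibria form the same nonempty compact convex set, which we describe by explicit linear inequalities. No smallness of the risk parameters, dimension condition or public randomization is needed. If some sojourn time distribution is not purely atomic, the same inequalities describe the costs of uniform equilibria, for nonzero risk parameters of arbitrary signs. For risk averse players we also show that, apart from two explicit exceptions, every stationary equilibrium is strictly Pareto dominated by a subgame perfect one.
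\end{abstract}

\maketitle

\section{Introduction}
This paper is about semi-Markov games in which each player minimises a risk-sensitive average cost. We work in the model of Bhabak and Saha \cite{BS}, which has finitely many states, compact action sets, continuous data, bounded sojourn times, an irreducible embedded chain and full observation of the past. For two players and a small risk parameter, they proved that a stationary Nash equilibrium exists. We find the costs of \emph{all} equilibria, for any number of players and any positive risk parameters. A vector is the cost of a Nash equilibrium, or equivalently of a subgame perfect equilibrium, exactly when no coordinate exceeds the player's minmax cost and two families of linear inequalities hold. The bounds in these inequalities are values of control problems with a single cost. One family comes from H\"older's inequality and the other from its reverse form, and the main step is to show that there is no further constraint. If some sojourn time distribution is not purely atomic, we obtain the same description for uniform equilibria, and there any of the players may be risk seeking.

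Risk-sensitive control goes back to Howard and Matheson \cite{HM}; see the survey \cite{BB}. For semi-Markov processes with the average criterion, the control problem is treated in \cite{CCC} and zero-sum games in \cite{BS,CG}. Non-zero sum games are studied for discrete-time chains in \cite{BG,WC,BPPS} and for continuous-time chains in \cite{GGPP}. These papers on non-zero sum games are concerned with stationary equilibria. For risk-neutral players much more is known, because folk theorems describe the equilibrium payoffs: see \cite{AS,Ru} for repeated games and \cite{Du,HSTV} for stochastic games. The closest work beyond risk neutrality is that of Kochov and Song \cite{KS}, who prove a folk theorem for discounted repeated games with recursive utility and show that such preferences can enlarge the feasible set. Their model has neither state dynamics nor the average criterion. We know of no published folk theorem for risk-sensitive average games, even in discrete time. The difficulty is that each player's cost is typically decided by a rare event, and these events differ between players. So the attainable costs are not just averages of stationary costs. Indeed, we show that for risk averse players a stationary equilibrium can be strictly improved for everybody, except in two explicit cases.

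Several of our tools are borrowed. Finite punishments of growing length are from \cite{AS,Ru}. Steering a vector of costs by solving a sequence of weighted problems is Blackwell's idea \cite{Bl}, carried to Markov models in \cite{SS}, and we use it with the exponential potential of online learning \cite{CL}. That efficient risk-sensitive allocations involve Pareto weights which move over time is shown, in a discounted economy, by Anderson \cite{An}.

Section 2 sets out the game. Section 3 introduces the optimality equations and states the main results. Section 4 identifies the attainable costs, and Section 5 constructs the equilibria. Section 6 deals with stationary equilibria and gives two examples, and Section 7 concludes.

\section{Non-zero Sum Game Model}
There are $d\ge2$ players, indexed by $m$ or $l$. The data of the game are
\[
\big(S,\{A^m(i)\},\{C^m(i,a)\},\{\rho^m_{(i,a)}(\cdot)\},\{F_{i,a}\},[p_{ij}(a)]\big),
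\]
with the following meaning.
\begin{itemize}
\item $S$ is a finite set of states.
\item $A^m(i)$ is the nonempty set of actions of player $m$ in state $i$. We put $A(i)=\prod_mA^m(i)$ and $\mathbb K=\{(i,a):i\in S,\ a\in A(i)\}$.
\item $C^m(i,a)$ is the immediate cost of player $m$, and $\rho^m_{(i,a)}(s)$ is her cost rate when the current sojourn has lasted for time $s$. We write
\[
c^m(i,a,s)=C^m(i,a)+\int_0^s\rho^m_{(i,a)}(r)\,dr .
\]
\item $F_{i,a}$ is the sojourn time distribution, with $F_{i,a}(0)=0$, and $[p_{ij}(a)]$ is the transition law.
\end{itemize}
At stage $n\ge0$ the players know the history $\cH_n=(X_0,A_0,S_0,\dots,X_n)$ and simultaneously choose the components of $A_n\in A(X_n)$. Given $(\cH_n,A_n)$, the sojourn time $S_n$ and the next state $X_{n+1}$ are independent, with laws $F_{X_n,A_n}$ and $p_{X_n\cdot}(A_n)$. Let
\[
T_n=\sum_{k<n}S_k,\qquad \tau_t=\min\{n:T_n>t\}.
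\]
Thus $\tau_t$ is the number of stages begun by time $t$. It is a stopping time for $(\cH_n)$.

\begin{definition}
A \emph{policy} $\pi^m$ of player $m$ is a sequence of stochastic kernels on $A^m(X_n)$ given $\cH_n$. Under a \emph{profile} $\pi=(\pi^1,\dots,\pi^d)$ the players randomize independently. A \emph{joint policy} is a sequence of stochastic kernels on $A(X_n)$ given $\cH_n$, so every profile is a joint policy. Policies are \emph{pure} if the kernels are point masses, and \emph{stationary} if they depend only on $X_n$.
\end{definition}

We write $\pi^{-m}$ for the policies of the players other than $m$. The law of the play from state $i$ under a joint policy $\pi$ is $\PP_i^\pi$, with expectation $\E_i^\pi$. The next two assumptions are in force throughout, except in Example \ref{ex:exp}. For two players they follow from Assumptions 1 and 2 of \cite{BS}.

\begin{assumption}\label{A1}\mbox{}
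\begin{itemize}
\item[(i)] Each $A^m(i)$ is a compact metric space.
\item[(ii)] $C^m(i,a)$ and $p_{ij}(a)$ are continuous in $a$.
\item[(iii)] $F_{i,a}$ is weakly continuous in $a$, and there is $B>0$ with $F_{i,a}(B)=1$ on $\mathbb K$.
\item[(iv)] $\rho^m_{(i,a)}(s)$ is continuous in $(a,s)\in A(i)\times[0,B]$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}
Every stationary profile makes $(X_n)$ an irreducible Markov chain.
\end{assumption}

Up to time $t$, player $m$ pays $\cC^m_t=\sum_{k<\tau_t}c^m(X_k,A_k,S_k\wedge(t-T_k))$. She has a risk parameter $\theta_m\ne0$, and is risk averse if $\theta_m>0$ and risk seeking if $\theta_m<0$. Her criterion is
\[
J^m(i,\pi)=\limsup_{t\to\infty}J^m_t(i,\pi),\qquad
J^m_t(i,\pi)=\frac1{\theta_mt}\log\E_i^\pi\big[e^{\theta_m\cC^m_t}\big].
\]
We call $J(i,\pi)=(J^1(i,\pi),\dots,J^d(i,\pi))$ the cost of $\pi$. Inequalities between vectors are coordinatewise.

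\begin{definition}
A profile $\pi$ is a \emph{Nash equilibrium at $i$} if $J^m(i,\pi)\le J^m(i,\tilde\pi^m,\pi^{-m})$ for all $m$ and $\tilde\pi^m$. It is \emph{subgame perfect} if its continuation after every history is a Nash equilibrium at the last state of that history. It is a \emph{uniform equilibrium at $i$ with cost $g$} if, for all $m$,
\[
\lim_{t\to\infty}J^m_t(i,\pi)=g_m\le\liminf_{t\to\infty}\ \inf_{\tilde\pi^m}J^m_t(i,\tilde\pi^m,\pi^{-m}).
\]
\end{definition}

For every $\eps>0$, a uniform equilibrium is an $\eps$-equilibrium of all games with a sufficiently long finite horizon.

\section{Optimality Equations and Main Results}
For a continuous function $w$ on $\mathbb K\times[0,B]$ and $x:S\to[0,\infty)$, let
\[
Q_wx(i,a)=\int_0^Be^{w(i,a,s)}dF_{i,a}(s)\sum_{j\in S}p_{ij}(a)x(j).
\]
This is continuous in $a$. For $\lambda\in\R^d$ put $w_\lambda=\sum_m\lambda_m\theta_mc^m$. We need three equations, each for a real number and a positive function $x$ on $S$:
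\begin{align}
x(i)&=\min_{a\in A(i)}Q_{w_\lambda-G_-(\lambda)s}\,x(i,a),\label{eq:min}\\
x(i)&=\max_{a\in A(i)}Q_{w_\lambda-G_+(\lambda)s}\,x(i,a),\label{eq:max}\\
\sgn(\theta_m)\,x(i)&=\max_\psi\min_{a^m\in A^m(i)}\sgn(\theta_m)\int Q_{\theta_m(c^m-v_ms)}\,x(i,a^m,a^{-m})\,\psi(da^{-m}).\label{eq:mm}
\end{align}
Here $\psi$ runs over product probability measures on $\prod_{l\ne m}A^l(i)$. We show below that these equations are solvable and determine the numbers $G_-(\lambda)$, $G_+(\lambda)$ and $v_m$. The first two are the least and greatest growth rates of $\E\exp(\sum_m\lambda_m\theta_m\cC^m_t)$, and $v_m$ is the minmax cost of player $m$.

Let $e_1,\dots,e_d$ be the unit vectors of $\R^d$, and set
\[
\Delta=\Big\{\lambda:\sum_l\lambda_l=1,\ \lambda\ge0\Big\},\qquad
\Gamma_m=\Big\{\lambda:\sum_l\lambda_l=1,\ \lambda_l\le0\text{ for }l\ne m\Big\}.
\]
So $\Gamma_m$ is the cone opposite to the simplex $\Delta$ at its vertex $e_m$. Let $\cF$ be the set of $g\in\R^d$ such that
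\begin{align}
\sum_l\lambda_l\theta_lg_l&\ge G_-(\lambda)\quad\text{for all }\lambda\in\Delta,\label{L}\\
\sum_l\lambda_l\theta_lg_l&\le G_+(\lambda)\quad\text{for all }\lambda\in\Gamma_1\cup\dots\cup\Gamma_d,\label{U}
\end{align}
and let
\[
\cE=\{g\in\cF: g_m\le v_m\text{ for all }m\}.
\]
Both sets are closed and convex. They are bounded because $e_m\in\Delta\cap\Gamma_m$.

\begin{theorem}\label{T:feas}
Suppose Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(i)] Let $\pi$ be a joint policy. If all $\theta_m$ are positive, or if $J^m_t(i,\pi)$ converges for all $m$, then $J(i,\pi)\in\cF$.
\item[(ii)] For each $g\in\cF$ there is a joint policy $\pi$ with $J^m_t(i,\pi)\to g_m$ for all $i$ and $m$.
\item[(iii)] The set $\cE$ is nonempty.
\end{itemize}
\end{theorem}

The next theorem is our main result.

\begin{theorem}[Folk theorem]\label{T:folk}
Suppose Assumptions \ref{A1} and \ref{A2} hold and all $\theta_m$ are positive. For $g\in\R^d$ the following are equivalent.
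\begin{itemize}
\item[(a)] $g=J(i,\pi)$ for some state $i$ and some Nash equilibrium $\pi$ at $i$.
\item[(b)] $g\in\cE$.
\item[(c)] There is a subgame perfect equilibrium whose cost after every history is $g$.
\end{itemize}
\end{theorem}

For uniform equilibria we use the sojourn times as a source of common randomness.

\begin{assumption}\label{A3}
For some $(i^*,a^*)\in\mathbb K$, the distribution $F_{i^*,a^*}$ is not purely atomic.
\end{assumption}

\begin{theorem}[Uniform folk theorem]\label{T:unif}
Suppose Assumptions \ref{A1}--\ref{A3} hold, and let the $\theta_m$ be nonzero, with any signs. The cost of every uniform equilibrium belongs to $\cE$. Conversely, for each $g\in\cE$ there is a profile whose continuation after every history is a uniform equilibrium with cost $g$.
\end{theorem}

The rest of this section treats \eqref{eq:min}--\eqref{eq:mm}. The arguments are of a standard kind (compare \cite{CCC,BS,CGGZ}). We give them because we need several independent opponents, and bounds that are locally uniform in $\lambda$.

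\begin{lemma}\label{L:clock}\mbox{}
\begin{itemize}
\item[(i)] For each $\alpha>0$ there is $r>0$ such that $\int e^{-rs}dF_{i,a}(s)\le\alpha$ on $\mathbb K$.
\item[(ii)] For each $K\ge0$ there is $D$ such that $\E_i^\pi[e^{K\tau_t};\tau_t>Dt]\le e^{-t}$ for all $t\ge1$, all $i$ and all joint policies $\pi$. In particular $\tau_t$ has all exponential moments.
\end{itemize}
\end{lemma}
\begin{proof}
The integrals in (i) are continuous on the compact set $\mathbb K$ and decrease to zero as $r\to\infty$, so Dini's theorem applies. For (ii) take $\alpha=e^{-K-1}$. Then $\PP(\tau_t>n)=\PP(T_n\le t)\le e^{rt-(K+1)n}$. So $\tau_t$ is finite, and the expectation is at most $\sum_{n>Dt-1}e^{K+rt-n}\le2e^{K+1+(r-D)t}$. Take $D=r+K+3$.
\end{proof}

\begin{lemma}\label{L:eig}
For each $i$ let $O_i$ be a monotone functional on the continuous functions on $A(i)$, with $O_i(\alpha f+\beta)=\alpha O_if+\beta$ for $\alpha\ge0$ and $\beta\in\R$. For each continuous $w$ there are $\gamma\in\R$ and $x>0$ such that
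\[
x(i)=O_i\big[Q_{w-\gamma s}\,x(i,\cdot)\big]\quad(i\in S),\qquad \max x\le H\min x .
\]
The constant $H$ depends on $w$ only through an upper bound for its supremum norm $\|w\|$.
\end{lemma}
\begin{proof}
Fix $\gamma$, denote the right side of the equation by $\mathcal T_\gamma x(i)$, and put $k=\|w\|+B|\gamma|$. Each $O_i$ is nonexpansive and lies between the minimum and the maximum. So $\mathcal T_\gamma$ is continuous, monotone and positively homogeneous, and
\[
e^{-k}\min_a\sum_jp_{ij}(a)x(j)\le \mathcal T_\gamma x(i)\le e^k\max x .
\]
Apply Brouwer's theorem to $x\mapsto(x+\mathcal T_\gamma x)/\|x+\mathcal T_\gamma x\|_1$ on probability vectors. This gives a nonzero $x\ge0$ with $\mathcal T_\gamma x=\mu x$ and $0\le\mu\le e^k$.

For every nonempty proper subset $E$ of $S$ there is $i\notin E$ with $\min_a\sum_{j\in E}p_{ij}(a)>0$. Otherwise $S\setminus E$ would be closed under a pure stationary profile. Let $\delta\in(0,1]$ be a common lower bound for these finitely many positive numbers. Then $x(i)\ge\delta e^{-2k}\min_Ex$ for that $i$. Starting from a maximiser of $x$ and adding one state at a time, we get
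\begin{equation}\label{harnack}
\min x\ge(\delta e^{-2k})^{|S|}\max x .
\end{equation}
In particular $x>0$ and $\mu>0$.

Let $(\mu',x')$ be such a pair for $\gamma'$. Scale $x$ so that $x\le x'$ with equality at some state. Evaluating there gives $\mu\le e^{B|\gamma-\gamma'|}\mu'$. Hence $\mu$ is a well defined continuous function of $\gamma$. Take $r$ from Lemma \ref{L:clock}(i) with $\alpha=e^{-\|w\|}$. Evaluating at a maximiser of $x$ gives $\mu(r)\le1$. Evaluating at a minimiser, and using $\int e^{rs}dF\ge1/\int e^{-rs}dF$, gives $\mu(-r)\ge1$. So $\mu(\gamma)=1$ for some $\gamma\in[-r,r]$, and \eqref{harnack} provides $H$.
\end{proof}

Lemma \ref{L:eig} solves \eqref{eq:min}--\eqref{eq:mm}. To interpret the solutions, write $W_n=\sum_{k<n}w(X_k,A_k,S_k)$. Let $x>0$ satisfy $\max x\le H\min x$. If $\E[Q_wx(X_n,A_n)\,|\,\cH_n]$ is always at least (respectively, at most) $x(X_n)$, then $e^{W_n}x(X_n)$ is a submartingale (respectively, a supermartingale). Therefore
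\begin{equation}\label{mart}
\E e^{W_\nu}\ge1/H\qquad(\text{respectively, }\E e^{W_\nu}\le H)
\end{equation}
for every bounded stopping time $\nu$. By Lemma \ref{L:clock}(ii) and dominated convergence, this also holds for $\nu=\tau_t$.

\begin{proposition}\label{P:ver}\mbox{}
\begin{itemize}
\item[(i)] For every state $i$ and joint policy $\pi$,
\[
G_-(\lambda)\le\Lambda_{i,\pi}(\lambda):=\limsup_{t\to\infty}\frac1t\log\E_i^\pi e^{\sum_m\lambda_m\theta_m\cC^m_t}\le G_+(\lambda).
\]
Each bound is attained by a pure stationary profile.
\item[(ii)] Let $\phi^{-m}$ be the stationary policies given by an outer maximiser in \eqref{eq:mm}. Then $J^m(i,\pi^m,\phi^{-m})\ge v_m$ for all $\pi^m$. Against any $\pi^{-m}$, player $m$ has a policy with cost at most $v_m$.
\item[(iii)] For a stationary profile $\phi$, the limit of $J^m_t(i,\phi)$ exists and does not depend on $i$. Some stationary profile has cost at most $v=(v_1,\dots,v_d)$.
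\end{itemize}
\end{proposition}
\begin{proof}
For $w=w_\lambda-\gamma s$, the variables $W_{\tau_t}$ and $\sum_m\lambda_m\theta_m\cC^m_t-\gamma t$ differ by at most a constant, since they differ only through the last sojourn. So (i) follows from \eqref{mart}, and selectors in \eqref{eq:min} and \eqref{eq:max} attain the bounds. The first claim of (ii) follows in the same way. For the second, let player $m$ choose at each history an inner minimiser in \eqref{eq:mm}, with $\psi$ the current mixed action of the others. A measurable choice exists by the measurable maximum theorem \cite[Theorem 18.19]{AB}, and \eqref{mart} applies again.

For (iii), first use Lemma \ref{L:eig} with $O_if=\int f\,d\phi(\cdot|i)$ and $w=\theta_mc^m$. Both inequalities in \eqref{mart} then hold for $w-\gamma s$, so $J^m_t(i,\phi)\to\gamma/\theta_m$. Next let $x_m$ solve \eqref{eq:mm}. At each $i$ consider the one-stage game in which player $m$ has the loss $\sgn(\theta_m)Q_{\theta_m(c^m-v_ms)}x_m(i,a)$. A game with compact metric action sets and continuous losses has a mixed equilibrium \cite{Gl}; call it $\phi(\cdot|i)$. By \eqref{eq:mm} the equilibrium loss of player $m$ is at most $\sgn(\theta_m)x_m(i)$. So $J^m(i,\phi)\le v_m$ by \eqref{mart}.
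\end{proof}

\section{Analysis of Attainable Costs}
Fix $g\in\R^d$ and define
\[
u^m=\theta_m(c^m-g_ms),\qquad U^m_n=\sum_{k<n}u^m(X_k,A_k,S_k),\qquad U_n=(U^1_n,\dots,U^d_n).
\]
Let $K\ge1$ be a bound for all $|u^m|$. Uniformly over joint policies,
\begin{equation}\label{link}
\theta_m\big(J^m_t(i,\pi)-g_m\big)=\frac1t\log\E^\pi_ie^{U^m_{\tau_t}}+O(1/t).
\end{equation}
Our constructions count stages, while the criterion counts time. The following lemma passes from one to the other.

\begin{lemma}\label{L:time}
Fix an initial state and a player $m$, and write $W_n=U^m_n$.
\begin{itemize}
\item[(i)] Fix a joint policy. If $\limsup_nn^{-1}\log\E e^{W_n}$ is nonpositive (respectively, nonnegative), then so is $\limsup_tt^{-1}\log\E e^{W_{\tau_t}}$.
\item[(ii)] Let $0=\nu_0<\nu_1<\cdots$ be stopping times with $\nu_k-\nu_{k-1}\le c\sqrt k$ for a constant $c$, and let $\Pi$ be a set of joint policies. Suppose that for each $\eps>0$ there is $k_\eps$ such that, for $k\ge k_\eps$ and $\pi\in\Pi$,
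\begin{equation}\label{sub}
\E^\pi\big[e^{W_{\nu_{k+1}}-W_{\nu_k}+\eps(\nu_{k+1}-\nu_k)}\,\big|\,\cH_{\nu_k}\big]\ge1 .
\end{equation}
Then $\liminf_t\inf_{\Pi}t^{-1}\log\E^\pi e^{W_{\tau_t}}\ge0$. If instead
\begin{equation}\label{super}
\E^\pi\big[e^{W_{\nu_{k+1}}-W_{\nu_k}-\eps(\nu_{k+1}-\nu_k)}\,\big|\,\cH_{\nu_k}\big]\le1 ,
\end{equation}
then $\limsup_t\sup_{\Pi}t^{-1}\log\E^\pi e^{W_{\tau_t}}\le0$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $D$ from Lemma \ref{L:clock}(ii), with $K+2$ in place of $K$.

(i) The first assertion follows from $\E e^{W_{\tau_t}}\le\sum_{n\le Dt}\E e^{W_n}+e^{-t}$. For the second, suppose that the upper limit in $t$ is negative. Then $I=\int_0^\infty e^{\eta t}\E e^{W_{\tau_t}}dt$ is finite for some $\eta>0$. Let $s_0=\min_{\mathbb K}\int s\,dF_{i,a}(s)>0$. Since $\tau_t=n+1$ for $T_n\le t<T_{n+1}$, we have $I\ge s_0e^{-K}\E e^{W_n+\eta T_n}$ for all $n$. By Lemma \ref{L:clock}(i) there is $r>0$ with $\E e^{W_n-rT_n}\le e^{-n}$. H\"older's inequality now gives $\E e^{W_n}=O(e^{-n\eta/(r+\eta)})$. So the upper limit in $n$ is negative.

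(ii) Let $\eps\le1$ and $\chi=\min\{k:\nu_k\ge\tau_t\}$. Since $\tau_t>t/B$ and $\nu_{k_\eps}$ is bounded, $\chi>k_\eps$ for all $t$ beyond a deterministic value. Also $\chi\le\tau_t$, and so $\tau_t\le\nu_\chi\le\tau_t+c\sqrt{\tau_t}$. Under \eqref{sub}, the process $\exp(W_{\nu_k}+\eps\nu_k)$, $k\ge k_\eps$, is a submartingale. Stopped at $\chi$, it is dominated by the integrable variable $e^{(K+1)(1+c)\tau_t}$. Moreover $(K+1)c\sqrt n-\eps n$ is bounded above. Optional stopping therefore gives a constant $c_1>0$, independent of $t$ and $\pi$, with
\[
c_1\le\E^\pi e^{W_{\tau_t}+2\eps\tau_t}\le e^{2\eps Dt}\,\E^\pi e^{W_{\tau_t}}+e^{-t}.
\]
Under \eqref{super} we get in the same way $\E^\pi e^{W_{\tau_t}-2\eps\tau_t}\le c_2$, and hence $\E^\pi e^{W_{\tau_t}}\le c_2e^{2\eps Dt}+e^{-t}$. Let $t\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{lemma}\label{L:weights}\mbox{}
\begin{itemize}
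\item[(i)] Suppose $g$ satisfies \eqref{L}. There is $b$ such that for each $L\ge1$ some pure profile $\beta_L$ satisfies
\[
\E_i^{\beta_L}e^{\max_lU^l_n}\le e^{bL^{2/3}}\qquad(i\in S,\ n\le L).
\]
\item[(ii)] Suppose $g$ satisfies \eqref{U}, and let $\lambda^1,\dots,\lambda^d\in\Gamma_m$. There is $b$ such that for each $L\ge1$ some pure profile $\sigma$ satisfies
\[
\E_i^{\sigma}e^{\min_l\lambda^l\cdot U_\nu}\ge e^{-bL^{2/3}}
\]
for all $i\in S$ and all stopping times $\nu\le L$.
\end{itemize}
\end{lemma}
\begin{proof}
In case (i) put $\lambda^l=e_l$. Let $P$ be the convex hull of the $\lambda^l$. For $\lambda\in P$ let $f_\lambda$ be a pure stationary profile attaining the extremum in \eqref{eq:min} in case (i), and in \eqref{eq:max} in case (ii). In case (i) we have $\lambda\cdot u\le w_\lambda-G_-(\lambda)s$, and in case (ii) we have $\lambda\cdot u\ge w_\lambda-G_+(\lambda)s$. By \eqref{mart} there is one constant $H$ such that, for all $\lambda\in P$ and bounded stopping times $\nu$,
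\begin{equation}\label{scalar}
\E_i^{f_\lambda}e^{\lambda\cdot U_\nu}\le H\ \text{ in case (i)},\qquad \E_i^{f_\lambda}e^{\lambda\cdot U_\nu}\ge1/H\ \text{ in case (ii)}.
\end{equation}
Let $M=\lceil L^{1/3}\rceil$. Put $\eta=M^{-2}$ in case (i) and $\eta=-M^{-2}$ in case (ii), and define
\[
\Phi(y)=\eta^{-1}\log\sum_le^{\eta\lambda^l\cdot y},\qquad y\in\R^d .
\]
Then $\Phi(y)\ge\max_ly_l$ in case (i), and $\Phi(y)\le\min_l\lambda^l\cdot y$ in case (ii). Also $|\Phi(0)|=M^2\log d$, the gradient of $\Phi$ lies in $P$, and its Hessian has norm at most $M^{-2}\max_l|\lambda^l|^2$.

Fix a finite $1/M$-net in $P$. The profile is as follows. At each stage $n$ divisible by $M$, take the first point $\lambda$ of the net within $1/M$ of $\nabla\Phi(U_n)$, and play $f_\lambda$ for $M$ stages. For $n\le n'\le n+M$ we have $|U_{n'}-U_n|\le\sqrt dKM$. So Taylor's formula gives
\[
|\Phi(U_{n'})-\Phi(U_n)-\lambda\cdot(U_{n'}-U_n)|\le b_1,
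\]
with $b_1$ independent of $L$. Let $\nu\le L$ be a stopping time, and apply \eqref{scalar} conditionally on $\cH_n$, on the event $\{\nu>n\}$. We find that the ratio of $\E e^{\Phi(U_{\nu\wedge(n+M)})}$ to $\E e^{\Phi(U_{\nu\wedge n})}$ is at most $He^{b_1}$ in case (i), and at least $(He^{b_1})^{-1}$ in case (ii). After $M^2\le4L^{2/3}$ such steps we have reached stage $L$. So $b=4(b_1+\log H+\log d)$ works.
\end{proof}

Part (i) keeps all costs from exceeding $g$. To make the cost of player $m$ equal to $g_m$, we must raise her exponential moment without raising any other moment too far. The next proposition, which is the key step, does this by a pure profile that is to be played with a suitable probability.

Fix a pure stationary profile $f^0$. Under Assumption \ref{A3} choose it with $f^0(i^*)=a^*$. By Assumption \ref{A2} there is $p_0>0$ such that, under $f^0$ and from any state, any given state is visited in the first $|S|$ stages with probability at least $p_0$.

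\begin{proposition}\label{P:key}
Let $g\in\cF$. There are positive numbers $\eps_L\downarrow0$, pure profiles $\sigma^0_L,\dots,\sigma^d_L$ and numbers $q^0_L=1$, $q^1_L,\dots,q^d_L\in(0,1]$ such that, for all $L\ge1$ and $i\in S$,
\begin{align}
q^z_L\,\E_i^{\sigma^z_L}e^{U^l_n}&\le e^{\eps_LL}&&(0\le z\le d,\ 1\le l\le d,\ n\le L),\label{keyup}\\
q^m_L\,\E_i^{\sigma^m_L}e^{U^m_L}&\ge e^{-\eps_LL}&&(1\le m\le d).\label{keylow}
\end{align}
\end{proposition}
\begin{proof}
Take $\sigma^0_L=\beta_L$. Fix a player $m$, a state $i_0$ and $\eps\in(0,1)$. Choose $\delta>0$ with $(2K+2)\delta<\eps$, put $R=(K+1)/\delta^2$, and let $N$ be a large integer.

\textbf{Step 1:} We choose a horizon. Let
\[
V_n=\max_lU^l_n-U^m_n\ge0,\qquad\zeta=\min\{n:V_n>\delta^2N\}.
\]
The points $\lambda^l=e_m+R(e_m-e_l)$ lie in $\Gamma_m$, and $\min_l\lambda^l\cdot U_n=U^m_n-RV_n$. Let $\sigma$ be given by Lemma \ref{L:weights}(ii) for these points and the horizon $N$. Let $b$ serve for both parts of that lemma, and put $\mu_n=\E^\sigma_{i_0}[e^{U^m_n};\zeta>n]$. On $\{\zeta\le N\}$ we have $U^m_\zeta-RV_\zeta\le-N$. So the lemma with $\nu=\zeta\wedge N$ gives, for large $N$,
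\[
\mu_N\ge e^{-bN^{2/3}}-e^{-N}\ge e^{-\delta N/2}.
\]
Let $k$ maximise $\mu_ne^{\delta n}$ over $0\le n\le N$. Then $e^{(K+1)k}\ge\mu_ke^{\delta k}\ge e^{\delta N/2}$. Define $r\in[0,K+1]$ by $e^{rk}=\mu_ke^{\delta k}$. We obtain
\begin{equation}\label{horizon}
k\ge\frac{\delta N}{2K+2},\qquad\mu_k=e^{(r-\delta)k},\qquad\mu_n\le e^{rk}\quad(n\le N).
\end{equation}

\textbf{Step 2:} We control the other players' moments. Let $\sigma'$ follow $\sigma$ before stage $\zeta$ and start $\beta_N$ afresh at stage $\zeta$. This does not change the numbers $\mu_n$, so
\[
\E^{\sigma'}_{i_0}e^{U^m_k}\ge e^{(r-\delta)k}.
\]
On $\{\zeta>n\}$ we have $U^l_n\le U^m_n+\delta^2N$ and $U^l_{n+1}\le U^m_n+\delta^2N+K$ for every $l$. Split the expectation according to whether $\zeta>k$ or $\zeta=n+1\le k$. Lemma \ref{L:weights}(i) and \eqref{horizon} give
\begin{align*}
\E^{\sigma'}_{i_0}e^{U^l_k}&\le e^{\delta^2N}\mu_k+\sum_{n<k}e^{\delta^2N+K+bN^{2/3}}\mu_n\\
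&\le(N+1)e^{K+bN^{2/3}}e^{(r+(2K+2)\delta)k}.
\end{align*}

\textbf{Step 3:} We pass to all initial states and horizons. Consider the following plan for $n_*=k+|S|$ stages. Play $f^0$ until the first visit to $i_0$. If this occurs in the first $|S|$ stages, play $\sigma'$ for $k$ stages and then finish with $f^0$. Otherwise play $\beta_N$ in the last $k$ stages. From any initial state, the bounds of Step 2 hold for $U_{n_*}$, with the extra factors $p_0e^{-K|S|}$ and $e^{K|S|}$ respectively. By \eqref{horizon}, $N^{2/3}=o(k)$ as $N\to\infty$. Hence we can fix $N$ so large that
\[
\E_ie^{U^m_{n_*}}\ge e^{(r-\eps)n_*},\qquad\E_ie^{U^l_{n_*}}\le e^{(r+\eps)n_*}\qquad\text{for all }i,l .
\]
Restart the plan every $n_*$ stages. The resulting pure profile satisfies, for some constant $C$ and all $i,l,n$,
\[
\E_ie^{U^m_n}\ge C^{-1}e^{(r-\eps)n},\qquad\E_ie^{U^l_n}\le Ce^{(r+\eps)n}.
\]
Take this profile as $\sigma^m_L$, and take $q^m_L=e^{-rL}$. As $r\ge0$, \eqref{keyup} for $z=m$ and \eqref{keylow} hold for all large $L$, with $2\eps$ in place of $\eps_L$. For every $L$ they also hold with $K$ in place of $\eps_L$, for any profile and $q^m_L=1$. Since $\eps$ was arbitrary, a diagonal choice completes the proof.
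\end{proof}

\begin{proof}[Proof of Theorem \ref{T:feas}]
(i) Let $g=J(i,\pi)$ and $\Lambda=\Lambda_{i,\pi}$. By H\"older's inequality $\Lambda$ is convex, and either hypothesis gives $\Lambda(e_m)=\theta_mg_m$. For $\lambda\in\Delta$ it follows that $G_-(\lambda)\le\Lambda(\lambda)\le\sum_l\lambda_l\theta_lg_l$. For $\lambda\in\Gamma_m$ we have the convex combination
\[
e_m=\frac1{\lambda_m}\lambda+\sum_{l\ne m}\frac{|\lambda_l|}{\lambda_m}e_l ,
\]
which gives $\sum_l\lambda_l\theta_lg_l\le\Lambda(\lambda)\le G_+(\lambda)$.

(ii) Divide the stages into rounds, the $k$th of length $L=\lceil k^{1/4}\rceil$. At the start of a round draw $Z$, equal to $z$ with probability $q^z_L/d$ for $1\le z\le d$, and equal to $0$ otherwise. Play $\sigma^Z_L$ during the round. By Proposition \ref{P:key}, the exponential of the increment of $U^m$ over the round has conditional mean between $d^{-1}e^{-\eps_LL}$ and $(d+1)e^{\eps_LL}$. The conditional laws of $A_n$ given $\cH_n$ define a joint policy which produces the same law of play without auxiliary draws. It satisfies both \eqref{sub} and \eqref{super}. So Lemma \ref{L:time}(ii) and \eqref{link} give the claim.

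(iii) This follows from (i) and Proposition \ref{P:ver}(iii).
\end{proof}

\section{Analysis of the Non-zero Sum Game}
In Theorem \ref{T:folk}, (c) clearly implies (a), and (a) implies (b) by Theorem \ref{T:feas}(i) and Proposition \ref{P:ver}(ii). The same two results give the first assertion of Theorem \ref{T:unif}. It remains to construct equilibria with a given cost $g\in\cE$.

We use two facts. The first concerns punishment. Since $g_m\le v_m$, \eqref{eq:mm} and \eqref{mart} give a constant $H$ such that, for all $i$, $n$ and $\pi^m$,
\begin{equation}\label{punish}
\E_i^{\pi^m,\phi^{-m}}e^{U^m_n}\ge1/H\ \text{ if }\theta_m>0,\qquad
\E_i^{\pi^m,\phi^{-m}}e^{U^m_n}\le H\ \text{ if }\theta_m<0 .
\end{equation}
To \emph{punish} player $m$ means that the others play $\phi^{-m}$, while she is told to play her part of $f^0$. Outside punishments, a player \emph{departs} if she takes an action to which her prescription gives probability zero. The \emph{offender} in a stretch of stages is the first player to depart in it, with ties broken by the lowest index. No action taken during a punishment counts as a departure.

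For the second fact, consider a stretch of stages of fixed length, following a given history, in which the prescription for player $m$ is pure and the others obey theirs. Let $\E$ refer to the case in which she obeys, and $\PP',\E'$ to an arbitrary policy of hers. Let $\cD$ be the event that she departs in the stretch. The restriction of $\PP'$ to $\cD^c$ has a density with respect to the obedient law, namely the product of the probabilities that she gives to the prescribed actions. This density is at most $1$ and has mean $1-\PP'(\cD)$. So, if $Y$ is determined by the end of the stretch and $0\le Y\le y$,
\begin{equation}\label{compare}
\E Y-y\,\PP'(\cD)\le\E'[Y;\cD^c]\le\E Y .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:folk}]
We show that (b) implies (c). The draw which raises the cost of player $m$ will be made by another player, so that $m$ cannot suppress it.

\textbf{Step 1:} We define the profile. Put $n_1=0$ and
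\[
L_k=(n_k+1)\big\lceil\eps_{n_k+1}^{-1/2}\big\rceil,\qquad n_{k+1}=n_k+|S|+L_k .
\]
Since $\eps_{L_k}\le\eps_{n_k+1}\to0$, we have
\begin{equation}\label{growth}
n_{k+1}\ge2n_k,\qquad n_k=o(n_{k+1}),\qquad\eps_{L_k}L_k=o(n_k).
\end{equation}
Block $k$ consists of the stages $n_k\le n<n_{k+1}$. The blocks are assigned to the players in cyclic order. Block 1 is \emph{regular}. If a regular block has an offender, she is punished throughout the next block. All other blocks are regular.

For each $m$ fix, if possible, a player $l\ne m$, a state $j$ and an action $\bar a\in A^l(j)$ different from $l$'s part of $f^0(j)$. A regular block $k$ assigned to $m$ is played as follows. In its first $|S|$ stages everybody follows $f^0$, except that at the first visit to $j$ player $l$ takes $\bar a$ with probability $q^m_{L_k}$. If she does so, $\sigma^m_{L_k}$ is played in the remaining $L_k$ stages. Otherwise, and also when no triple $(l,j,\bar a)$ exists, $\sigma^0_{L_k}$ is played in those stages.

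Fix any history, ending in block $k_0$ say. From now on, probabilities refer to the play after this history. We keep the original numbering of stages and include the past in $U_n$. This does not affect growth rates.

\textbf{Step 2:} If everybody obeys, the cost is at most $g$. Indeed, all blocks $k\ge k_0+2$ are then regular. By \eqref{keyup}, for these $k$, all $m$ and $n_k\le n\le n_{k+1}$,
\[
\E\big[e^{U^m_n-U^m_{n_k}}\,\big|\,\cH_{n_k}\big]\le2e^{K|S|+\eps_{L_k}L_k}.
\]
Multiplying these bounds and using \eqref{growth}, we get $\E e^{U^m_n}\le e^{o(n)}$. So $J^m\le g_m$ by Lemma \ref{L:time}(i) and \eqref{link}.

\textbf{Step 3:} If the others obey, every policy of player $m$ gives her a cost of at least $g_m$. If no triple $(l,j,\bar a)$ exists for $m$, the other players never have a choice. They then play $\phi^{-m}$, and her cost is at least $v_m\ge g_m$. So suppose that the triple exists. By Lemma \ref{L:time}(i) it is enough to show that
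\begin{equation}\label{goal}
\E'e^{U^m_{n_{k+1}}}\ge e^{-o(n_{k+1})}\quad\text{along a subsequence}.
\end{equation}
For $k\ge k_0+2$ let $\alpha_k$ be the probability that block $k$ is not regular. In such a block it is player $m$ who is punished. Hence \eqref{punish} gives
\[
\E'e^{U^m_{n_{k+1}}}\ge\alpha_ke^{-Kn_k}/H .
\]
If $\alpha_k\ge e^{-2Kn_k}$ for infinitely many $k$, then \eqref{goal} follows from \eqref{growth}.

Otherwise $\alpha_k<e^{-2Kn_k}$ for all large $k$. Let $k$ be a large index of a block assigned to $m$. If this block is regular, her prescription in it is pure. The probability that it is regular and that she departs in it is $\alpha_{k+1}$. Apply \eqref{compare} conditionally on $\cH_{n_k}$, with $Y=e^{U^m_{n_{k+1}}}$ and $y=e^{Kn_{k+1}}$, and bound the obedient mean from below by \eqref{keylow}. We get
\[
\E'e^{U^m_{n_{k+1}}}\ge(1-\alpha_k)\,p_0\,e^{-K(n_k+|S|)-\eps_{L_k}L_k}-\alpha_{k+1}e^{Kn_{k+1}} .
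\]
The first term is $e^{-o(n_{k+1})}$ by \eqref{growth}, and the subtracted term is at most $e^{-Kn_{k+1}}$. This proves \eqref{goal}.

Step 3 covers the obedient policy too. So after every history the cost is exactly $g$, and no player can lower her own cost.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:unif}]
\textbf{Step 1:} We define the profile. Choose $\kappa>0$ so that the nonatomic part of $F_{i^*,a^*}$ has mass $\kappa d$. For each $L$ there are disjoint Borel sets $E^1_L,\dots,E^d_L\subset(0,B]$ such that $E^z_L$ has $F_{i^*,a^*}$-measure $\kappa q^z_L$.

Play proceeds in phases. Phase $k$ has the parameter $L=\lceil k^{1/4}\rceil$ and begins with a \emph{round} of $|S|+L$ stages. In the first $|S|$ of them the players follow $f^0$. Put $Z=z$ if $i^*$ is visited in these stages and the sojourn time at the first visit lies in $E^z_L$. Put $Z=0$ otherwise. In the other $L$ stages the players follow $\sigma^Z_L$. If the round has no offender, the phase ends with it. If it has one, she is punished for $L^2$ further stages, and then the phase ends.

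Fix any history. Let $\nu_1<\nu_2<\cdots$ be the later ends of phases, counted from this history, and let $\nu_0=0$. Then $\nu_k-\nu_{k-1}\le c\sqrt k$ for some constant $c$. All estimates below are conditional on the history at the start of a phase, and are uniform in that history and in the policies considered.

\textbf{Step 2:} Suppose that everybody obeys. Let $Y$ be the exponential of the increment of $U^m$ over the round. Then $1/y\le Y\le y$, where $y=e^{K(|S|+L)}$. For $z\ge1$ we have $p_0\kappa q^z_L\le\PP(Z=z)\le q^z_L$. So Proposition \ref{P:key} gives
\[
p_0\kappa\,e^{-K|S|-\eps_LL}\le\E Y\le(d+1)e^{K|S|+\eps_LL}.
\]
Thus $\log\E Y=o(L)$, and both \eqref{sub} and \eqref{super} hold. Hence $J^m_t\to g_m$.

\textbf{Step 3:} Suppose that the others obey and player $m$ uses any policy. Let $U'$ be the increment of $U^m$ over the whole phase, let $\nu'$ be the length of the phase, and let $\cD$ be the event that she departs in the round. Fix $\eps>0$. If $\theta_m>0$, then \eqref{punish} and \eqref{compare} give, for large $L$,
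\[
\E'e^{U'+\eps\nu'}\ge e^{\eps L}\Big(\E'[Y;\cD^c]+\frac{e^{\eps L^2}}{Hy}\,\PP'(\cD)\Big)\ge e^{\eps L}\,\E Y\ge1 ,
\]
because eventually $e^{\eps L^2}\ge Hy^2$. If $\theta_m<0$, they give, for large $L$,
\[
\E'e^{U'-\eps\nu'}\le e^{-\eps L}\,\E Y+Hy\,e^{-\eps L^2}\le1 .
\]
So \eqref{sub} holds in the first case and \eqref{super} in the second, with $k_\eps$ independent of her policy. In both cases Lemma \ref{L:time}(ii) and \eqref{link} yield $\liminf_t\inf_{\tilde\pi^m}J^m_t\ge g_m$.
\end{proof}

\begin{corollary}
Suppose Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(i)] If all players are risk averse, one subgame perfect equilibrium is the worst Nash equilibrium for all players simultaneously.
\item[(ii)] If all players are risk seeking and Assumption \ref{A3} holds, one uniform equilibrium gives every player her least cost over all joint policies.
\end{itemize}
\end{corollary}
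\begin{proof}
(i) Written in the form $\alpha\cdot g\le\beta$, each inequality defining $\cE$ has at most one positive coefficient. So the compact set $\cE$ is closed under coordinatewise maxima, and has a greatest element.

(ii) By \eqref{eq:max} and \eqref{mart}, the least cost of player $m$ is $g_m=G_+(e_m)/\theta_m$. It is at most $v_m$ by Proposition \ref{P:ver}(ii). The function $G_+=\sup_\pi\Lambda_{i,\pi}$ is convex. So the proof of Theorem \ref{T:feas}(i), with $\Lambda=G_+$, shows that $g\in\cF$. Apply Theorem \ref{T:unif}.
\end{proof}

\section{Stationary Equilibria and Examples}
We now compare stationary equilibria, such as those of \cite{BS}, with the others.

\begin{theorem}\label{T:stat}
Suppose Assumptions \ref{A1} and \ref{A2} hold and all $\theta_m$ are positive. Let $\phi$ be a stationary Nash equilibrium with cost $g$. Then some subgame perfect equilibrium gives every player a strictly smaller cost, unless one of the following holds.
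\begin{itemize}
\item[(a)] Some player already has her least cost over all joint policies.
\item[(b)] For two players $l\ne m$, the process $\theta_m(\cC^m_t-g_mt)-\theta_l(\cC^l_t-g_lt)$, $t\ge0$, is almost surely bounded by a constant under $\phi$, from every initial state.
\end{itemize}
\end{theorem}
\begin{proof}
We know that $g\in\cE$. Suppose first that \eqref{L} is strict for every $\lambda\in\Delta$. The function $G_-=\inf_\pi\Lambda_{i,\pi}$ is upper semicontinuous, since each $\Lambda_{i,\pi}$ is finite and convex. So $g'=g-(\eta,\dots,\eta)$ satisfies \eqref{L} for some $\eta>0$. Apply Lemma \ref{L:weights}(i) to $g'$, and play $\beta_L$ in successive rounds of lengths $L=\lceil k^{1/4}\rceil$. By Lemma \ref{L:time}(ii) the cost of this profile is at most $g'\le v$. It lies in $\cF$ by Theorem \ref{T:feas}(i). By Theorem \ref{T:folk} it is the cost of a subgame perfect equilibrium.

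Suppose now that equality holds in \eqref{L} for some $\lambda\in\Delta$. If $\lambda=e_m$, we have (a). Otherwise two coordinates $\lambda_l,\lambda_m$ are positive. The proof of Proposition \ref{P:ver}(iii) gives positive functions $x_1,\dots,x_d$ such that each variable
\[
Y_z=e^{u^z(X_0,A_0,S_0)}x_z(X_1)/x_z(X_0)
\]
has mean $1$ under every $\PP^\phi_i$. Put $y=\prod_zx_z^{\lambda_z}$, and define the irreducible nonnegative matrix $M$ by $Mx(i)=\int Q_{\lambda\cdot u}x(i,a)\,\phi(da|i)$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{amgm}
My(i)/y(i)=\E^\phi_i\prod_zY_z^{\lambda_z}\le\E_i^\phi\sum_z\lambda_zY_z=1 .
\end{equation}
On the other hand $\lambda\cdot u=w_\lambda-G_-(\lambda)s$, so a solution $x$ of \eqref{eq:min} satisfies $Mx\ge x$. Hence the Perron root of $M$ is at least $1$. Multiplying $y-My\ge0$ by a positive left Perron vector, we find $My=y$. So equality holds in \eqref{amgm}, and $Y_l=Y_m$ almost surely from every state. It follows that $U^m_n-U^l_n=h(X_0)-h(X_n)$, where $h=\log(x_m/x_l)$. This gives (b).
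\end{proof}

\begin{example}
There is one state, all $\theta_m$ are positive, and there are no running costs. The sojourn times have a fixed distribution $F$ on $(0,B]$ which is not a point mass. At each stage each player either volunteers or abstains. A volunteer pays $1$. An abstainer pays $0$ if somebody volunteers, and $2$ if nobody does. Define $\xi$ and $\Theta$ by
\[
e^y\int_0^Be^{-\xi(y)s}dF(s)=1,\qquad\frac1\Theta=\sum_m\frac1{\theta_m}.
\]
The function $\xi$ is increasing and strictly convex, with $\xi(0)=0$. Equations \eqref{eq:min}--\eqref{eq:mm} give $G_-(\lambda)=\xi(\min_m\lambda_m\theta_m)$ on $\Delta$, $G_+(\lambda)\ge\xi(\lambda_m\theta_m)$ and $v_m=\xi(\theta_m)/\theta_m$. We claim that
\[
\cE=\Big\{g:\ 0\le g_m\le\frac{\xi(\theta_m)}{\theta_m}\text{ for all }m,\quad\sum_mg_m\ge\frac{\xi(\Theta)}\Theta\Big\}.
\]
The lower bounds are \eqref{L} for $\lambda=e_m$ and for $\lambda=(\Theta/\theta_m)_m$. Conversely, let $g$ belong to the right side. For $\lambda\in\Delta$ the number $y=\min_m\lambda_m\theta_m$ lies in $[0,\Theta]$, so $\sum_l\lambda_l\theta_lg_l\ge y\,\xi(\Theta)/\Theta\ge\xi(y)$. For $\lambda\in\Gamma_m$ we have $\lambda_m\ge1$, so $\sum_l\lambda_l\theta_lg_l\le\lambda_m\xi(\theta_m)\le\xi(\lambda_m\theta_m)$. This proves the claim.

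The least total cost is that of one agent whose risk tolerance $1/\Theta$ is the sum of the individual tolerances. This is the rule for syndicates with side payments \cite{Wi}, although no payments between players are possible here.

If player 1 always volunteers and the others abstain, we get a stationary equilibrium with cost $(v_1,0,\dots,0)$. But $(\xi(\Theta)/\Theta,0,\dots,0)$ is also an equilibrium cost, and $\xi(\Theta)/\Theta<v_1$. So the others can insure player 1 at no cost to themselves.

Such insurance requires policies that look at past sojourn times. Indeed, suppose that the actions are independent of the sojourn times and that $J^m=0$ for $m\ge2$. Let $b_n$ be the expected number of the first $n$ stages in which a player other than 1 volunteers. Jensen's inequality and $\tau_t>t/B$ give $b_n=o(n)$. Conditioning on the sojourn times and using Jensen's inequality again gives $\E e^{\theta_1\cC^1_t}\ge\E e^{\theta_1(\tau_t-b_{\tau_t})}$. By \eqref{mart}, $\E e^{y\tau_t}$ grows at the rate $\xi(y)$. Hence $J^1\ge\xi((1-\eps)\theta_1)/\theta_1$ for every $\eps>0$, that is, $J^1\ge v_1$.
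\end{example}

Bhabak and Saha ask whether their setting can be extended to more general sojourn times. For Theorem \ref{T:folk}, the bound on the sojourn times cannot simply be dropped.

\begin{example}\label{ex:exp}
Take one state, two players with actions $1$ and $2$, and $\theta_1=\theta_2=1$. The sojourn times are exponential with mean $1$. There are no immediate costs, and the constant cost rates $(\rho^1,\rho^2)$ are as follows, with player 1 choosing the row.
\[
\begin{array}{c|cc}
&1&2\\\hline
1&(0,2)&(4,0)\\
2&(2,2)&(2,4)
\end{array}
\]
A sojourn exceeds $t$ with probability $e^{-t}$. So if an action pair with rate $y\ge1$ for player $m$ is ever used with positive probability, then $J^m\ge y-1$. Each player can secure the cost $2$. In a subgame perfect equilibrium, player 2 must therefore take action 1 after every history, for otherwise somebody's cost would be at least $3$. Player 1 can then obtain $0$, so she too must take action 1 after every history. But then player 2 could lower her cost from $2$ to $0$. Hence no subgame perfect equilibrium exists.

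A Nash equilibrium does exist. Play $(2,1)$ until somebody departs, and randomize evenly ever after. A departure with positive probability costs player 2 at least $3$. The same holds for player 1 if she takes action 1 twice with positive probability. If she takes it at most once, then $\E\cC^1_t\ge2t-2$, and her cost is at least $2$ by Jensen's inequality.
\end{example}

\section{Conclusion}
For irreducible finite state semi-Markov games with bounded sojourn times, we have described the equilibrium costs under the risk-sensitive average criterion by the three scalar equations \eqref{eq:min}--\eqref{eq:mm}. The description covers Nash and subgame perfect equilibria of risk averse players. Taking all sojourn times equal to $1$, it applies to discrete-time stochastic games. Under Assumption \ref{A3} it also covers uniform equilibria, with nonzero risk parameters of any signs. We have not determined the uniform equilibrium costs without that assumption. Nor have we treated hidden actions or unbounded sojourn times, and Example \ref{ex:exp} shows that in the latter case the answer must take a different form.

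\end{document}
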